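# Undetectable autocorrelation in point-process time series

Claude

*Autonomous unpublished manuscript*

## Abstract

This article establishes limits on the detection of serial dependence in time series of log-Gaussian Cox processes. We consider series with a bounded latent mean, bounded and summable autocovariances, and total latent variance at least one, with no uniform smoothness condition. To detect a small latent autocorrelation $\rho$ uniformly over this class, any test needs a series of length at least $\exp\{c\rho^{-2}\log(1/\rho)\}$, even if it uses the exact locations of the points. The obstruction already occurs for four-dimensional moving averages. If the autocovariance at the lag of interest is nonnegative definite, the detection limit for a series of length $n$ is instead of exact order $n^{-1/4}$, and one bin attains it. For any given bins, we also construct a series with bounded latent variance and autocorrelation nearly $1/2$ whose bin counts have the joint moments, of all orders, of an independent sequence.

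*Key Words:* Cox process; minimax testing; moment problem; saddlepoint approximation; serial dependence

*MSC classification:* 62M10, 62G10

## 1 Introduction

Daily records of events, such as thefts or bicycle rentals, can be treated as time series of point processes. A standard model makes each day's pattern a Poisson process with a log-Gaussian intensity (Møller et al., 1998; Brix and Diggle, 2001). Serial dependence then belongs to a latent Gaussian series and must be inferred from the points.

Gervini (2025) proposed autocorrelograms for such series, based on bin counts, and Gervini and Kopischke (2026) have since treated trend and seasonality. Under boundedness and decay conditions alone, Gervini showed that the binned autocorrelations converge, that their limits vanish when the latent autocorrelations do, and that they are of order $n^{-1/2}$ under independence. He observed that a few bins usually suffice in practice. This leaves the converse question: how much latent autocorrelation can go unnoticed, by this method or by any other?

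For ordinary functional time series (Kokoszka and Reimherr, 2013; Mestre et al., 2021), a component that integrates to zero over each bin simply disappears on binning. Here it does not. The exponential is convex, so every oscillating component raises the bin counts and can pass its serial dependence on to them. Under a sign condition, we show that this effect makes the daily totals detect every autocorrelation above a multiple of $n^{-1/4}$, however fine its spatial scale. Our main result is that, without the sign condition, the effect can be cancelled up to an exponentially small error in the whole distribution of the data. No test then has a polynomial detection rate.

To our knowledge, no lower bounds have been published for this problem. Recent minimax bounds for point processes concern structure factors (Mastrilli, 2025) and lead-lag times (Shiotani et al., 2026). The closest earlier examples concern moments. Baddeley and Silverman (1984) gave a non-Poisson process with Poisson second-order structure. Heyde (1963) showed that moments do not determine the lognormal law, and Carron and Neyrinck (2012) constructed non-lognormal fields with all the correlation functions of a lognormal field. De Paula (2008) used moment indeterminacy to obtain dependent variables whose mixed moments all factor. In our examples both hypotheses must remain inside the log-Gaussian family, so these perturbations of densities are not available.

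We review the model and define the testing problem (Section 2), state the results (Section 3), and discuss what remains open (Section 4). Proofs are given in the Supplementary Material at the end.

## 2 Background on point-process autocorrelations

Let $R$ be the unit interval or the unit square. We observe point patterns $X_1,\dots,X_n$ in $R$ and call $t$ the day. Gervini (2025) makes two assumptions.

**A1** Given $\{\Lambda_t\}$, the $X_t$ are independent Poisson processes with intensities $\Lambda_t=\exp(G_t)$. The series $\{G_t\}$ is Gaussian and stationary in $t$, with mean $\mu(s)$ and autocovariances $\gamma_k(s,s')=\operatorname{cov}\{G_t(s),G_{t+k}(s')\}$.

**A2** The functions $\mu$ and $\gamma_k$ are bounded, and $\|\gamma_k\|_\infty\to0$ as $k\to\infty$.

Write $v_0(s)=\gamma_0(s,s)$ and $\nu=\exp(\mu+v_0/2)$. Then $E\Lambda_t=\nu$ and
$$
\operatorname{cov}\{\Lambda_t(s),\Lambda_{t+k}(s')\}=\nu(s)\nu(s')\{e^{\gamma_k(s,s')}-1\}. \tag{1}
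$$
The latent autocorrelation is $\tilde\rho_k=\|\gamma_k\|_2/\|v_0\|_1\in[0,1]$.

By *bins* we mean a finite partition of $R$ into intervals or rectangles. Let $\mathbf Y_t$ be the vector of bin counts on day $t$. For $k\ge1$, let $\boldsymbol\Gamma_k$ have entries
$$
\Gamma_{k,jj'}=\log\frac{E(Y_{tj}Y_{t+k,j'})}{EY_{tj}\,EY_{tj'}}.
$$
Define $\boldsymbol\Gamma_0$ likewise, using $Y_{tj}(Y_{tj}-1)$ on the diagonal. The binned autocorrelation is $\rho_k=\|\boldsymbol\Gamma_k\|_F/\operatorname{tr}\boldsymbol\Gamma_0$. Replacing expectations by sample averages gives $\hat{\boldsymbol\Gamma}_k$ and $\hat\rho_k$.

Detection is trivially impossible if there are almost no points, or if the latent series hardly varies. To exclude these cases, fix $M\ge4$ and strengthen A2 to:

**A3** $\|\mu\|_\infty\le M$, $\ \sum_{k\ge0}\|\gamma_k\|_\infty\le M$, and $\|v_0\|_1\ge1$.

Fix a lag $\tau\ge1$. Among the models satisfying A1 and A3, let $\mathscr F_0$ contain those with $\gamma_k=0$ for all $k\ne0$, and let $\mathscr F(\rho)$ contain those with $\tilde\rho_\tau\ge\rho$. The smallest attainable sum of error probabilities is
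$$
\mathscr E_n(\rho)=\inf_\varphi\Big\{\sup_{\mathscr F_0}E\varphi+\sup_{\mathscr F(\rho)}E(1-\varphi)\Big\},
$$
where $\varphi$ ranges over all tests based on the complete patterns $X_1,\dots,X_n$.

## 3 Limits of detection

### 3.1 Arbitrary tests

**Theorem 1** *There are absolute constants $c,\rho_*>0$ such that, for $0<\rho\le\rho_*$:*

1. *For every $n$,*
$$
\mathscr E_n(\rho)\ge1-n\exp\{-c\rho^{-2}\log(1/\rho)\}.
$$
2. *For any bins, there are a model in $\mathscr F_0$ and a model in $\mathscr F(\rho)$, with the same $\mu$ and $\gamma_0$, whose laws of $(\mathbf Y_1,\dots,\mathbf Y_n)$ are within total variation distance $n\exp\{-c\rho^{-2}\log(1/\rho)\}$ for every $n$.*

*Both statements hold when the models are restricted to $G_t(s)=\mathbf U_t^T\boldsymbol\phi(s)$, with $\mathbf U_t$ four-dimensional, white noise under the null and a moving average at lag $\tau$ under the alternative.*

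In particular, for a sufficiently small $c'>0$,
$$
\mathscr E_n(\rho_n)\to1\qquad\text{when}\qquad \rho_n=c'\left(\frac{\log\log n}{\log n}\right)^{1/2}.
$$
An estimator can be thresholded to give a test, so no estimator of $\tilde\rho_\tau$ has error $o_P(\rho_n)$ uniformly under A1 and A3. This covers smoothing methods, likelihood methods and bins chosen from the data.

The idea of the construction is as follows. The integrated intensity is the Laplace transform of a positive measure, evaluated at the Gaussian innovations. We therefore need two Laplace transforms of the same Gaussian vector that are nearly independent, although both depend on both coordinates. A flow that preserves the normal distribution supplies two exactly independent functions. We then show that these agree with Laplace transforms of probability measures, supported in a fixed bounded set, to order about $\rho^{-2}$.

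In the resulting model, the latent level of each day affects the shape of the intensity $\tau$ days earlier and $\tau$ days later. The effects on the totals cancel almost exactly.

The theorem also holds if $\boldsymbol\phi$ is required to be infinitely differentiable. What matters is that its derivatives have no common bound.

### 3.2 Correlograms of higher order

One might try to repair the binned autocorrelogram by also correlating squares, cubes and products of counts. The next result shows that all such population correlations can vanish at once while $\tilde\rho_\tau$ is almost $1/2$, the largest value possible for a scalar MA(1) series.

**Theorem 2** *Fix the bins and $\varepsilon>0$. There are bounded autocovariances, with $\gamma_k=0$ for $k\notin\{0,\pm\tau\}$ and $\tilde\rho_\tau\ge1/2-\varepsilon$, such that the model A1 with constant mean intensity $\nu\equiv m$ has the following properties.*

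1. *For every $m>0$, every $n$ and all polynomials $f_1,\dots,f_n$,*
$$
E\prod_{t=1}^nf_t(\mathbf Y_t)=\prod_{t=1}^nEf_t(\mathbf Y_t).
$$
*In particular, $\rho_k=0$ for all $k\ge1$.*

2. *For every integer $K\ge1$ there is a constant $C_K$ such that, for all $n$ and $m\le1$, the law of $(\mathbf Y_1,\dots,\mathbf Y_n)$ is within total variation distance $C_Knm^K$ of the product of its marginals.*

These models satisfy A1 and A2, with a variance bound that depends on $\varepsilon$. Part 1 concerns moments and does not assert independence. Part 2 concerns sparse data. If the expected daily count is $m=n^{-\kappa}$, for any $\kappa>0$, then no test on these bin counts can asymptotically distinguish the series from an independent one, although $n^{1-\kappa}$ events are expected.

### 3.3 Positive dependence

Let $\mathscr F^+(\rho)$ consist of the models in $\mathscr F(\rho)$ with
$$
\iint\nu(s)\nu(s')\gamma_\tau(s,s')\,ds\,ds'\ge0. \tag{2}
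$$
Condition (2) holds whenever $\gamma_\tau$ is nonnegative definite. This is the case in all the simulations of Gervini (2025), where $\gamma_k(s,s')=\sigma_k\phi(s)\phi(s')$ with $\sigma_k\ge0$.

**Theorem 3** *Let $0<\alpha<1$. There are positive constants $b,c,C$, depending only on $\alpha$, $M$ and $\tau$, such that for all large $n$:*

1. *If $\rho\ge Cn^{-1/4}$, the one-bin test that rejects when $|\hat\Gamma_\tau|>bn^{-1/2}$ has a sum of worst-case errors at most $\alpha$ for $\mathscr F_0$ against $\mathscr F^+(\rho)$.*
2. *If $0<\rho\le cn^{-1/4}$, every test based on the complete patterns has a sum of worst-case errors at least $1-\alpha$, even if $\gamma_\tau$ is required to be nonnegative definite.*

Thus, under (2) and without smoothness assumptions, no choice of bins improves on the rate obtained from the daily totals.

## 4 Discussion

A flat autocorrelogram gives a useful uniform guarantee about the latent series only under assumptions beyond A1–A3. With condition (2), the length needed to detect an autocorrelation $\rho$ is of order $\rho^{-4}$. Without it, the length is at least of order $\exp\{c\rho^{-2}\log(1/\rho)\}$, whatever the method.

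These are worst-case statements, and we have not optimized the constants. The examples oscillate within bins, and for unbinned data they oscillate on a scale that shrinks with $n$. They do not contradict the good behavior of binning for slowly varying intensities.

We have no matching upper bound for Theorem 1. In particular, we do not know whether the daily totals can be exactly independent under A1 and A2 while $\tilde\rho_\tau>0$.

## 5 References

Baddeley, A.J., and Silverman, B.W. (1984). A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics* **40** 1089–1093.

Brix, A., and Diggle, P.J. (2001). Spatiotemporal prediction for log-Gaussian Cox processes. *Journal of the Royal Statistical Society Series B* **63** 823–841.

Cai, T.T., and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39** 1012–1041.

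Carron, J., and Neyrinck, M.C. (2012). On the inadequacy of N-point correlation functions to describe nonlinear cosmological fields: explicit examples and connection to simulations. arXiv:1201.1444.

Daniels, H.E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics* **25** 631–650.

de Paula, Á. (2008). Conditional moments and independence. *The American Statistician* **62** 219–221.

Gervini, D. (2025). Autocorrelation functions for point-process time series. arXiv:2504.08070.

Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. arXiv:2605.21884.

Heyde, C.C. (1963). On a property of the lognormal distribution. *Journal of the Royal Statistical Society Series B* **25** 392–393.

Hoover, W.G. (1985). Canonical dynamics: equilibrium phase-space distributions. *Physical Review A* **31** 1695–1697.

Ingster, Y.I., and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

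Kokoszka, P., and Reimherr, M. (2013). Determining the order of the functional autoregressive model. *Journal of Time Series Analysis* **34** 116–129.

Mallows, C.L., and Riordan, J. (1968). The inversion enumerator for labeled trees. *Bulletin of the American Mathematical Society* **74** 92–94.

Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.

Mestre, G., Portela, J., Rice, G., Roque, A.M.S., and Alonso, E. (2021). Functional time series model identification and diagnosis by means of auto- and partial autocorrelation analysis. *Computational Statistics and Data Analysis* **155** 107108.

Møller, J., Syversveen, A.R., and Waagepetersen, R.P. (1998). Log Gaussian Cox processes. *Scandinavian Journal of Statistics* **25** 451–482.

Shiotani, T., Hayashi, T., and Koike, Y. (2026). On lead-lag estimation of non-synchronously observed point processes. arXiv:2601.01871.

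## Supplementary Material

### S1 Reduction to daily totals

For positive random variables $W=(W_1,\dots,W_n)$, let $P_W$ be the law of $n$ patterns that, given $W$, are independent Poisson processes on $R$ with constant intensities $W_t$. The usual coupling of Poisson processes gives
$$
\operatorname{TV}(P_W,P_{W^*})\le\sum_{t=1}^nE\min(1,|W_t-W_t^*|). \tag{3}
$$

We construct all examples first as series $G_t(u)$ on $[0,1)$, with totals $W_t=\int_0^1e^{G_t(u)}du$. To transfer them to $R$, partition $R$ into finitely many intervals or rectangles $Q$. Let $\theta_Q(s)$ be the first coordinate of $s\in Q$, rescaled to the unit interval. For shifts $\omega_Q\in[0,1)$, define the *rearrangement*
$$
G_t^\omega(s)=G_t\big(\theta_Q(s)+\omega_Q\bmod1\big),\qquad s\in Q.
$$

**Lemma 1** *Suppose $G_t$ has bounded mean and variance.*

1. *Rearrangement preserves A2, A3 and every $\tilde\rho_k$. The counts in the cells $Q$ have the same joint law as under $P_W$.*
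2. *Average the law of $(X_1,\dots,X_n)$ over independent uniform shifts. For fixed $n$, this average converges to $P_W$ in total variation as $\max|Q|\to0$.*

*Proof.* The map $s\mapsto\theta_Q(s)+\omega_Q\bmod1$ sends the uniform law on $Q$ to the uniform law on $[0,1)$. In particular, the intensity integrates to $|Q|W_t$ over $Q$. This gives part 1, and shows that $\omega$ is independent of the latent series $G$ and the cell counts jointly.

Condition on $G$ and the cell counts, and suppose that no cell receives two points over the $n$ days. A point of day $t$ in $Q$ has density $e^{G_t^\omega(s)}/(|Q|W_t)$, whose average over $\omega_Q$ is $1/|Q|$. Different points use different shifts, so the locations are independent and uniform in their cells, as under $P_W$. The excluded event has probability at most $\frac12E(\sum_tW_t)^2\max|Q|$. ∎

A worst-case error is at least an average error. Hence, if $G$ and $G^0$ satisfy the conditions of $\mathscr F(\rho)$ and $\mathscr F_0$, with totals $W$ and $W^0$, then
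$$
\mathscr E_n(\rho)\ge1-\operatorname{TV}(P_W,P_{W^0}). \tag{4}
$$
The same holds for subclasses that contain all their rearrangements.

### S2 Proof of Theorem 1

Constants in this section are absolute, $\delta>0$ is sufficiently small, and $|\cdot|$ is the Euclidean norm. Let $Z\sim N(0,I_2)$, $e_1=(1,0)^T$, and
$$
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
$$
The flow used in the next lemma is, after rotation and rescaling, the Nosé–Hoover thermostat for a free particle (Hoover, 1985).

**Lemma 2** *There is $r\in(0,1]$ with the following property. Let $D=\{w\in\mathbb C^2:|\operatorname{Re}w_j|,|\operatorname{Im}w_j|\le r\}$. For each small $\delta$ there is $F:\mathbb R^2\to\mathbb R$ such that $F(Z)$ and $F(JZ)$ are independent and*
$$
F(z)=\bar a\cdot z+g(\delta z)/\delta\qquad\text{whenever }\delta z\in D.
$$
*Here $\bar a=e_1+O(\delta^2)$ is real, and $g$ is holomorphic near $D$ and real on real arguments. Its third derivatives are bounded on $D$ uniformly in $\delta$, and*
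$$
g(0)=0,\quad\nabla g(0)=0,\quad\nabla^2g(0)=H+O(\delta^2),\quad\sup_D\|\nabla^2g-H\|_{\rm op}\le\tfrac12.
$$

*Proof.* Consider the vector field
$$
B(z)=(z_2^2-z_1z_2-1,\ \ z_1^2-z_1z_2-1).
$$
Direct calculation gives $\operatorname{div}B=z\cdot B=-z_1-z_2$. Thus $|z|$ grows at most linearly along trajectories, and the flow $\Phi_s$ exists for all real $s$. Also $\operatorname{div}(e^{-|z|^2/2}B)=0$, so by Liouville's theorem the flow preserves $N(0,I_2)$.

Let $\xi(z)$ be the first coordinate of $\Phi_\delta(z)$. Since $B(Jz)=JB(z)$, the second coordinate is $\xi(Jz)$. Hence $\xi(Z)$ and $\xi(JZ)$ are independent. Take $F=\xi+\delta\xi^2$, minus its value at zero.

The rescaled trajectory $w(s)=\delta\Phi_{\delta s}(z)$ solves
$$
w_1'=w_2^2-w_1w_2-\kappa,\qquad w_2'=w_1^2-w_1w_2-\kappa,
$$
with $\kappa=\delta^2$. For $\kappa=0$ and initial value zero, the solution is identically zero. Its first coordinate at time one is therefore a holomorphic function $\Xi(w,\kappa)$ of the initial value and $\kappa$, near the origin of $\mathbb C^3$. We have $\Xi(w,0)=w_1+w_2^2-w_1w_2+O(|w|^3)$. Thus $\psi=\Xi+\Xi^2$ satisfies
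$$
\psi(w,0)=w_1+\tfrac12w^THw+O(|w|^3),\qquad F(z)=\{\psi(\delta z,\delta^2)-\psi(0,\delta^2)\}/\delta.
$$
Set $\bar a=\nabla_w\psi(0,\delta^2)$ and $g(w)=\psi(w,\delta^2)-\psi(0,\delta^2)-\bar a\cdot w$, and choose $r$ small. ∎

The eigenvalues of $H$ are 1 and 3. Taylor's formula therefore gives, for real $x,y$ with $x+iy\in D$,
$$
g(x)\ge\tfrac14|x|^2,\qquad\operatorname{Re}g(x+iy)\le g(x)-\tfrac14|y|^2\le2|x|^2-\tfrac14|y|^2. \tag{5}
$$

We next match the Taylor coefficients of $e^F$ with those of a Laplace transform. Moment matching is a familiar device in lower bounds (see e.g. Cai and Low, 2011). Here the difficulty is to make the measure positive, for which we use the saddlepoint method (Daniels, 1954).

**Lemma 3** *Let $a_0=r/30$ and $S=[-a_0,a_0]^2$. There is $c_0>0$ such that, for small $\delta$, some probability density $p$ on $S$ makes the functions*
$$
\int_Se^{a\cdot z}p(a)\,da\qquad\text{and}\qquad e^{g(\delta z)/\delta}
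$$
*have the same Taylor coefficients at zero up to total degree $K=\lfloor c_0/\delta\rfloor$.*

*Proof.* Define the real function
$$
f(a)=\frac1{(2\pi i\delta)^2}\int_{-ir}^{ir}\int_{-ir}^{ir}e^{\{g(w)-a\cdot w\}/\delta}\,dw_1\,dw_2.
$$

*Step 1: $f$ is positive on $S$.* Fix $a\in S$, so that $|a|^2\le r^2/450$. Let $x$ minimize $g(x)-a\cdot x$ over $[-r,r]^2$. The minimum is at most zero, so (5) gives $|x|\le4|a|<r$. Hence $\nabla g(x)=a$. Also, by (5), $I:=a\cdot x-g(x)\le|a|^2$.

Move the two contours in turn to $x_j+i[-r,r]$. On the connecting pieces, $|\operatorname{Re}w|\le4|a|$ and $|\operatorname{Im}w|\ge r$, so
$$
\operatorname{Re}\{g(w)-a\cdot w\}\le36|a|^2-r^2/4\le-r^2/6.
$$
In the main integral substitute $w=x+i\sqrt\delta\,y$ and take out the factor $e^{-I/\delta}$. The remaining integrand has modulus at most $e^{-|y|^2/4}$, and its exponent is $-\frac12y^T\nabla^2g(x)y+O(\sqrt\delta|y|^3)$. Thus, uniformly on $S$,
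$$
f(a)=\frac{e^{-I/\delta}}{2\pi\delta}\Big[\{\det\nabla^2g(x)\}^{-1/2}+o(1)\Big]+O\big(\delta^{-2}e^{-r^2/(6\delta)}\big).
$$
For small $\delta$, it follows that
$$
f(a)\ge e^{-|a|^2/\delta},\qquad a\in S. \tag{6}
$$

*Step 2: $f$ has nearly the right transform.* Let $\Pi\subset\mathbb C$ be the rectangle $|\operatorname{Re}w|\le a_0/4$, $|\operatorname{Im}w|\le r$. For $h$ holomorphic near $\Pi$ and $|v|\le a_0/32$,
$$
\begin{aligned}
\frac1{2\pi i\delta}\int_{-a_0}^{a_0}\int_{-ir}^{ir}e^{(v-w)a/\delta}h(w)\,dw\,da
&=\frac1{2\pi i}\int_{-ir}^{ir}\frac{e^{(w-v)a_0/\delta}-e^{-(w-v)a_0/\delta}}{w-v}\,h(w)\,dw\\
&=h(v)+\int_{\partial\Pi}k(v,w)h(w)\,dw,
\end{aligned}
$$
where $|k(v,w)|\le C\exp\{(|v|-|\operatorname{Re}w|)a_0/\delta\}$. For the second equality, move the path to the right half of $\partial\Pi$. Then move the term with the first exponential to the left half, collecting the residue at $v$.

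Apply this identity in each variable to $h=e^{g/\delta}$. By (5), $|h(w)|\le\beta(w_1)\beta(w_2)$, where $\beta(x+iy)=\exp\{(2x^2-y^2/4)/\delta\}$. On $\partial\Pi$ we have $2x^2-y^2/4-|x|a_0\le-a_0^2/8$. Therefore
$$
|k(v,w)|\beta(w)\le Ce^{-3a_0^2/(32\delta)},\qquad\beta(v)\le e^{a_0^2/(512\delta)}.
$$
Each of the three error terms contains at least one boundary integral. With $c_1=a_0^2/16$, we obtain
$$
\Big|\int_Se^{a\cdot z}f(a)\,da-e^{g(\delta z)/\delta}\Big|\le Ce^{-c_1/\delta} \tag{7}
$$
for all complex $z$ with $|z_1|,|z_2|\le a_0/(32\delta)$.

*Step 3: correction of the moments.* Let $d_\alpha$ be the derivative at zero, of multi-index $\alpha$, of the difference in (7). It is real. If $c_0\le a_0/32$ and $|\alpha|\le K$, Cauchy's estimate gives
$$
|d_\alpha|\le C\alpha!\,(32\delta/a_0)^{|\alpha|}e^{-c_1/\delta}\le Ce^{-c_1/\delta}.
$$
Define a linear functional on polynomials of degree at most $K$ by $\ell(a^\alpha)=d_\alpha$.

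Let $P_j$ be the orthonormal product Legendre polynomials of total degree at most $K$ on the fixed square $S'=[-a_0/8,a_0/8]^2$. Their number, their suprema on $S'$ and their absolute coefficient sums are at most $C^K$. So $q=\sum_j\ell(P_j)P_j$ satisfies
$$
\int_{S'}a^\alpha q(a)\,da=d_\alpha\quad(|\alpha|\le K),\qquad\sup_{S'}|q|\le C_1^Ke^{-c_1/\delta},
$$
with $C_1>1$ not depending on $c_0$. Choose $c_0$ so that also $c_0\log C_1\le c_1/2$. Then (6) gives $|q|\le e^{-c_1/(2\delta)}\le f$ on $S'$. Hence $p=f1_S-q1_{S'}$ is nonnegative and has the required moments. Its integral is $e^{g(0)/\delta}=1$. ∎

*The two models.* Let $A$ be $\bar a$ plus a random vector with density $p$, so that $|A|\le1.1$. Put $V(z)=Ee^{A\cdot z}$. Choose Borel functions $a,b:[0,1)\to\mathbb R^2$, bounded by $1.1$, that are independent copies of $A$ under Lebesgue measure. With all $Z_t,Z_t'$ independent $N(0,I_2)$, set
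$$
G_t(u)=a(u)\cdot Z_t+b(u)\cdot JZ_{t-\tau},\qquad G_t^0(u)=a(u)\cdot Z_t+b(u)\cdot Z_t'.
$$
Both series have mean zero and the same $\gamma_0$, and both are of the form stated in the theorem. The series $G^0$ is independent. For $G$, the only nonzero autocovariance at a positive lag is $\gamma_\tau(u,u')=a(u)\cdot Jb(u')$. In both cases $\sum_{k\ge0}\|\gamma_k\|_\infty\le3(1.1)^2<4$.

Since $K\ge2$, we have $EA=\bar a$ and $\operatorname{cov}A=\delta\nabla^2g(0)$. Thus $\Sigma=EAA^T=e_1e_1^T+\delta H+O(\delta^2)$, and
$$
\|v_0\|_1=2\operatorname{tr}\Sigma=2+O(\delta),\qquad\|\gamma_\tau\|_2^2=\operatorname{tr}(\Sigma J\Sigma J)=4\delta+O(\delta^2).
$$
So A3 holds and $\tilde\rho_\tau=\sqrt\delta\{1+O(\delta)\}$. Take $\delta=2\rho^2$, which gives $\tilde\rho_\tau>\rho$.

*Comparison of the totals.* The totals are
$$
W_t=V(Z_t)V(JZ_{t-\tau}),\qquad W_t^0=V(Z_t)V(Z_t').
$$
Define $W_t^*$ and $W_t^{0*}$ by replacing $V$ with $e^F$. By Lemma 2, the variables $F(Z_t)$, $F(JZ_t)$ and $F(Z_t')$, over all $t$, are independent and identically distributed. Hence the sequences $W^*$ and $W^{0*}$ have exactly the same law.

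The function $\Delta(z)=e^{-\bar a\cdot z}V(z)-e^{g(\delta z)/\delta}$ is holomorphic on the complex ball $|z|\le r/\delta$ and bounded there by $2e^{2/\delta}$. By Lemma 3 it vanishes to order $K+1$ at zero. Schwarz's lemma, applied on complex lines, gives
$$
|\Delta(z)|\le2e^{2/\delta}(\delta^{1/3}/r)^{K+1}\le\delta^{c_0/(4\delta)}\qquad\text{for }|z|\le\delta^{-2/3}.
$$
For real $z$ in this ball, $V(z)$, $e^{F(z)}$ and $e^{\bar a\cdot z}$ are at most $\exp(2\delta^{-2/3})$. Moreover, $P(|Z|>\delta^{-2/3})=\exp(-\delta^{-4/3}/2)$. Applying (3) to each model yields
$$
\operatorname{TV}(P_W,P_{W^0})\le4n\Big\{e^{4\delta^{-2/3}}\delta^{c_0/(4\delta)}+e^{-\delta^{-4/3}/2}\Big\}\le n\delta^{c_0/(5\delta)}\le n\rho^{c_0/(10\rho^2)}.
$$
Part 1 now follows from (4). Part 2 follows from Lemma 1, with the bins as cells. ∎

For the remark on differentiability, mollify the coefficient functions of any rearranged model. They stay bounded by $1.1$ and converge almost everywhere. Thus $\tilde\rho_\tau$ and $\|v_0\|_1$ converge, and the strict inequalities above persist. The expected $L^1$ distance between the original and mollified intensities also tends to zero. By Poisson coupling, the added total variation distance per day can be made arbitrarily small.

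### S3 Proof of Theorem 2

We construct two sums of lognormals, $U$ and $U'$, whose mixed cumulants $\kappa_{ab}$, $a,b\ge1$, all vanish. Cumulants add over independent pairs of summands. We therefore start with a strongly linked pair and cancel its cumulants in stages. Write $h=h_{ab}=\binom a2+\binom b2$, and note that $ab\le h+(a+b)/2$.

*Blocks.* A block is a pair $(e^{\zeta-T/2},e^{\zeta'-T/2})$, where $(\zeta,\zeta')$ is centered Gaussian with variances $T\ge1$ and covariance $\log(1+x)$, for small $|x|$. Its moment of order $(a,b)$ is $e^{Th}(1+x)^{ab}$.

This moment is a sum over all graphs on two groups of $a$ and $b$ labeled vertices. Each edge within a group has weight $e^T-1$, each edge between groups has weight $x$, and weights multiply. By the moment-cumulant formula, the cumulant $k_{ab}(T,x)$ is the same sum over connected graphs (compare Mallows and Riordan, 1968).

Consequently $k_{ab}(T,0)=0$, and the coefficient of $x^l$ lies between $0$ and $\binom{ab}le^{Th}$. Counting only graphs that contain a fixed spanning tree in each group shows that the coefficient $\lambda_{ab}$ of $x$ is at least $2^{-a-b}e^{Th}$. Thus
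$$
|k_{ab}(T,x)|\le e^{Th}(1+|x|)^{ab},\qquad k_{ab}(T,x)=\lambda_{ab}\{x+r_{ab}(x)\}, \tag{8}
$$
where $r_{ab}(0)=0$ and $|r_{ab}'(x)|\le2^{a+b+1}(ab)^2|x|$ for $|x|\le1/(ab)$.

*One stage.* A stage of size $L$ consists of $L^2$ independent blocks with a common $T$ and parameters $x_{ij}$, $1\le i,j\le L$. The two members of block $(i,j)$ are added to $U$ and $U'$ with weights $iL^{-5}$ and $jL^{-5}$. The total weight is the same on both sides and is at most $L^{-2}$. The stage adds to $\kappa_{ab}$ the amount
$$
L^{-4(a+b)}\lambda_{ab}\sum_{i,j}(i/L)^a(j/L)^b\{x_{ij}+r_{ab}(x_{ij})\}. \tag{9}
$$

We claim that for large $L$, uniformly in $T\ge1$, the amounts (9) for $a,b\le L$ can be made equal to any numbers $y_{ab}$ with
$$
|y_{ab}|\le L^{-16L}e^{Th_{ab}}, \tag{10}
$$
using $\max|x_{ij}|\le L^{-4L}$.

Indeed, the Lagrange polynomials for the nodes $0,1/L,\dots,1$ have absolute coefficient sums at most $(2L)^L$. So the linear part of the sums in (9) has an inverse of norm at most $(2L)^{2L}$, in the maximum norm. On the cube $\max|x_{ij}|\le L^{-4L}$, the nonlinear part has Lipschitz constant at most $2^{2L+1}L^{6-4L}$. The product of these two bounds is below $1/2$ for large $L$. Under (10), the required values of the sums are at most $L^{-7L}$, and $(2L)^{2L}L^{-7L}\le L^{-4L}/2$. The contraction mapping theorem proves the claim.

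*The initial pair.* For $\zeta\sim N(0,1)$, start with
$$
\Big(e^{\zeta-1/2},\ \ \tfrac1{1+e}e^{\zeta-1/2}+\tfrac e{1+e}e^{-\zeta-1/2}\Big).
$$
Its covariance is zero. Its cumulants have the same graph expansion, averaged over signs, with edge weights $e^{\pm1}-1$. They are therefore bounded in absolute value by $e^{h+ab}\le e^{2h+(a+b)/2}$.

*Induction.* Add independent stages of sizes $L=L_0,2L_0,4L_0,\dots$, with $L_0$ large, and variances
$$
T_L=L_0^{3/2}+\sum_{\text{stages }L'\le L}(L')^{-1/2}\le2L_0^{3/2}.
$$
We choose stage $L$ so that afterwards $\kappa_{ab}=0$ for all $a,b\le L$. It suffices to check that the cumulants accumulated before that stage satisfy (10).

At the first stage, $\kappa_{11}=0$. All other cumulants have $h\ge1$, so for $a,b\le L_0$,
$$
|\kappa_{ab}|e^{-T_{L_0}h}\le\exp(2+L_0-L_0^{3/2})\le L_0^{-16L_0}.
$$

At a later stage $L$, the cumulants with $a,b\le L/2$ already vanish, and the others have $h\ge L^2/8$. Every earlier stage $L'$ satisfies $T_{L'}+(L')^{-4L'}\le T_L-L^{-1/2}/2$, and the weights of these stages sum to at most one. By (8) and the bound for the initial pair, the remaining cumulants with $a,b\le L$ satisfy
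$$
|\kappa_{ab}|e^{-T_Lh}\le2\exp(L-hL^{-1/2}/2)\le2\exp(L-L^{3/2}/16)\le L^{-16L}.
$$
This completes the induction.

The total added weight on each side is some $\sigma\le2L_0^{-2}$, and the variances are bounded. The sums defining $U$ and $U'$ therefore converge in every $L^p$, $p<\infty$. All mixed cumulants of the limit vanish, so
$$
E(U^aU'^b)=EU^a\,EU'^b\qquad\text{for all integers }a,b\ge0. \tag{11}
$$

*The time series.* Take independent copies of the construction, indexed by $t\in\mathbb Z$. Divide $[0,1)$ into intervals, one for each lognormal term of $U$ or $U'$, with length equal to its weight divided by $2+2\sigma$. On an interval belonging to $U$, let $\Lambda_t$ be $m$ times that lognormal from copy $t$. On an interval belonging to $U'$, use copy $t-\tau$. Then $\nu\equiv m$, only $\gamma_0$ and $\gamma_{\pm\tau}$ are nonzero, and
$$
W_t=m'(U_t+U'_{t-\tau}),\qquad m'=m/(2+2\sigma).
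$$
The initial pair gives $|\gamma_\tau|=1$ on a set of measure $(2+2\sigma)^{-2}$. Also $\|v_0\|_1\le(2+2\sigma\sup_LT_L)/(2+2\sigma)$. Hence
$$
\tilde\rho_\tau\ge\frac1{2+8L_0^{-1/2}}\ge\frac12-\varepsilon
$$
for large $L_0$. Rearrange this series with the bins as cells.

The conditional mean of a polynomial in $\mathbf Y_t$ is a polynomial in $W_t$. By (11), the joint moments of all the $U_t$ and $U_t'$ are those of independent variables. This proves part 1.

For part 2, write the daily total as $N_t+N'_{t-\tau}$, where $N_t$ and $N_t'$ are conditionally independent Poisson variables with means $m'U_t$ and $m'U_t'$. The pairs $(N_t,N_t')$ are independent, and
$$
P(N_t=i,N_t'=j)=\frac{(m')^{i+j}}{i!\,j!}E\big\{U^iU'^je^{-m'(U+U')}\big\}.
$$
Compare this law with the one obtained by making $U$ and $U'$ independent. For $i+j<K$, Taylor's formula and (11) show that the probabilities differ by $O(m^K)$. The event $N_t+N_t'\ge K$ has probability $O(m^K)$ under both laws. The total variation distance is thus $O(m^K)$ per pair.

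At most $n$ pairs have both members in the sample. Making their members independent makes the days independent without changing their marginal laws. Under both laws, the bin counts arise from the totals by the same multinomial allocation. This proves part 2. ∎

### S4 Proof of Theorem 3

*Part 1.* Let $N_t$ now denote the total count on day $t$. With one bin, $\hat\Gamma_\tau=\log(\hat C/\bar N^2)$, where $\hat C$ is the average of $N_tN_{t+\tau}$ over $t\le n-\tau$. The test may take either decision when this is undefined.

For $|x|\le M$ we have $e^x-1\ge x+e^{-M}x^2/2$. Also $e^{-M}\le\nu\le e^{3M/2}$. On $\mathscr F^+(\rho)$, equations (1) and (2) therefore give
$$
\operatorname{cov}(N_t,N_{t+\tau})\ge\tfrac12e^{-3M}\|\gamma_\tau\|_2^2\ge\tfrac12e^{-3M}\rho^2.
$$
Thus $\Gamma_\tau\ge\log(1+e^{-6M}\rho^2/2)\ge e^{-6M}\rho^2/4$. On $\mathscr F_0$, $\Gamma_\tau=0$.

Under A3, the fourth moments of $N_t$ are uniformly bounded. For $l>\tau$, conditional independence and the lognormal moment formula give
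$$
|\operatorname{cov}(N_tN_{t+\tau},N_{t+l}N_{t+l+\tau})|\le C_M\big(\|\gamma_{l-\tau}\|_\infty+2\|\gamma_l\|_\infty+\|\gamma_{l+\tau}\|_\infty\big).
$$
Together with (1), this shows that $\hat C$ and $\bar N$ have variances $O(1/n)$ uniformly. Their means are bounded away from zero. By Chebyshev's inequality, for a suitable $b$ and all large $n$, the statistic is defined and satisfies $|\hat\Gamma_\tau-\Gamma_\tau|\le bn^{-1/2}$ with probability at least $1-\alpha/2$. Choose $C$ with $e^{-6M}C^2/4>2b$.

*Part 2.* Let all $\zeta_t$ and $\varepsilon_t$ be independent standard normal variables. Put $\eta_t=(\varepsilon_t+\varepsilon_{t-\tau})/\sqrt2$ and $\theta=4\rho$, and set
$$
G_t(u)=\zeta_t+\sqrt\theta\,\eta_t\operatorname{sign}(u-\tfrac12).
$$
For small $\theta$ this series satisfies A3, and $\tilde\rho_\tau=\theta/(2+2\theta)\ge\rho$. Its $\gamma_\tau$ is nonnegative definite, as is that of every rearrangement. Its totals satisfy $\log W_t=\zeta_t+\ell_t$, where $\ell_t=\log\cosh(\sqrt\theta\,\eta_t)$. As the null model take $G_t^0(u)=\zeta_t+E\ell_t$.

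We use the standard second-moment identity for Gaussian mixtures (see e.g. Ingster and Suslina, 2003). If $\ell'$ is an independent copy of the sequence $\ell$, the $\chi^2$ divergence of the law of $W$ from that of $W^0$ satisfies
$$
1+\chi^2=E\exp\Big(\sum_{t=1}^nD_t\Big),\qquad D_t=(\ell_t-E\ell_t)(\ell_t'-E\ell_t).
$$
Since $0\le\ell_t\le\min(\sqrt\theta|\eta_t|,\theta\eta_t^2/2)$, we have
$$
|D_t|\le\theta^2(1+\eta_t^2)(1+\eta_t'^2),\qquad|D_t|\le\theta(2+\eta_t^2+\eta_t'^2).
$$
As $ED_t=0$, it follows for $\theta\le1/16$ that
$$
Ee^{2D_t}\le1+2E(D_t^2e^{2|D_t|})\le1+C'\theta^4,
$$
with $C'$ absolute.

Split the days into two classes by the parity of $\lfloor t/\tau\rfloor$. Within each class the $D_t$ are independent. The Cauchy–Schwarz inequality gives $1+\chi^2\le(1+C'\theta^4)^{n/2}$. If $\rho\le cn^{-1/4}$ with $c$ small, then $\operatorname{TV}(P_W,P_{W^0})\le\frac12\sqrt{\chi^2}\le\alpha$. The result follows from (4). ∎
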